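\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{mainthm}{Theorem 1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{When Can a Deep ReLU Network Be Learned?\\
Convolution, Rays and One Point Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kleinberg, Li and Yuan explain the success of stochastic gradient descent (SGD) by
convolution and one point convexity, and they ask for a proof that deep networks are
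locally one point convex. Behind their question lies a larger one: which deep networks
can be learned efficiently at all?

We address both questions for ReLU networks with skip connections, at most $d$ neurons,
and Gaussian inputs in $\R^d$. If the forward Jacobians and the backpropagated signals
have bounded condition numbers, then a network of \emph{any depth} can be recovered to
accuracy $\epsilon$ in time $\mathrm{poly}(d/\epsilon)$, from random examples with scalar
labels. The algorithm reads the weights off the Gaussian convolution of the network.
Moreover, the square loss is one point strongly convex near the true weights, with
polynomial constants that do not depend on the depth, so SGD completes the recovery at a
linear rate. For DenseNets of depth $d/2$ with Gaussian weights and centered neurons, one
point convexity still holds with polynomial constants, and recovery takes quasi-polynomial
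time.
\end{abstract}

\section{Introduction}
SGD is routinely used to train deep ReLU networks, but almost all polynomial time
guarantees for recovering such networks from examples stop at one hidden layer. For one
hidden layer, Gaussian inputs and well conditioned weights, a moment method gets close to
the true weights and local descent does the rest \cite{JSA,Zhong}. With more hidden layers,
the known algorithms need time exponential in the size of the network \cite{CKM} or in a
power of $1/\epsilon$ \cite{DSVa}.

Kleinberg, Li and Yuan \cite{KLY} proved that SGD approaches a target when the convolved
loss is one point convex with respect to it. They observed one point convexity in
experiments on ResNets and DenseNets, and left its proof for deep networks open. Two things
are needed to turn their picture into a learning guarantee. The loss must be one point
convex with constants that do not decay exponentially with the depth, and there must be a
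way to reach the region where this holds. This paper supplies both for a class of networks
with skip connections.

A \emph{network} with $n$ neurons and input $x\sim N(0,I_d)$ is given by
\begin{equation}\label{eq:net}
z=Wx+b+Az_+,\qquad f(x)=\ip{a}{z_+}+\ip{w_0}{x}+b_0 .
\end{equation}
Here $z_+=\max(z,0)$ coordinatewise, and $A\in\R^{n\times n}$ is strictly lower triangular
for some numbering of the neurons. Each neuron may read the input and all earlier neurons,
so this is a DenseNet of depth up to $n$. A ResNet
$x_{l+1}=x_l+V_l(W_lx_l+b_l)_+$ with a linear readout has this form, with blocks
$A_{ll'}=W_lV_{l'}$ for $l'<l$. Let $s_j=\one(z_j>0)$ and $D_s=\diag(s)$. We call $s$ the
\emph{pattern}. The forward Jacobian and the backpropagated signal are
\[
J_s=\frac{\partial z}{\partial x}=(I-AD_s)^{-1}W,\qquad
\beta=\frac{\partial f}{\partial z_+}=(I-A^\top D_s)^{-1}a .
\]

Depth is difficult because the surface $\{z_j=0\}$ bends wherever it meets an earlier
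neuron, and may have exponentially many flat pieces. We therefore look at $x$ as a function
of $z$. If $W$ is square, solving (\ref{eq:net}) for $x$ gives
\begin{equation}\label{eq:rays}
x=x_0+\sum_{j=1}^n|z_j|\,R_{j,s_j},\qquad
R_{j,1}=W^{-1}(I-A)e_j,\quad R_{j,0}=-W^{-1}e_j,\quad x_0=-W^{-1}b .
\end{equation}
There is no composition in this formula. Each neuron contributes two fixed vectors, which
we call its \emph{rays}. While neuron $j$ is in state $i$, the slope of $f$ along $R_{j,i}$
is constant, whatever the other neurons do.

Convolution makes the rays visible. Let $F(\mu)=\E f(\mu+x)$. By reweighting the examples,
we can evaluate $F$ and its low order derivatives up to distance $O(\sqrt{\log d})$ from
the origin at polynomial cost. Moving that far along a ray freezes exactly one neuron. The
gradient of $f$ then stops fluctuating in the direction of this ray, and keeps fluctuating
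in all other directions. To make this precise we use the following assumption.

\begin{assump}[Main Assumption]\label{as:main}
We have $n\le d$ and $d\ge8$. For some $\kappa\ge2$ and $2\le B\le d$:
\begin{enumerate}[(i)]
\item for every $s\in\{0,1\}^n$, the $n$ singular values of $J_s$ lie in $[1/\kappa,\kappa]$;
\item $\E|\beta_k|^{\log d}\le B^{\log d}$ for every neuron $k$;
\item $\Pr(s_j=i,\ |\beta_k|\ge1/B)\ge1/B$ for all neurons $j,k$ and both $i\in\{0,1\}$.
\end{enumerate}
\end{assump}

In words, signals neither explode nor vanish in either pass, and each neuron matters to the
output even when the state of one neuron is fixed. For $A=0$ these are the familiar
conditions for one hidden layer: $W$ is well conditioned, $1/B\le|a_k|\le B$, and no neuron
is almost always on or almost always off. The weights need not be random, positive or
sparse.

\begin{thm}[Main Theorem, Informal]\label{thm:main}
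For fixed $\kappa$ and $B$, every network satisfying Assumption \ref{as:main} can be
recovered to accuracy $\epsilon$ from random examples in time $\mathrm{poly}(d/\epsilon)$.
The polynomial does not depend on the depth, and the architecture need not be known.
\end{thm}

To our knowledge, this is the first fully polynomial guarantee for recovering ReLU networks
of unbounded depth and width from random examples with scalar labels. The estimate behind
it also answers the question of \cite{KLY} for these networks (Theorem \ref{thm:opc}).

The result has limits. The global phase is a spectral method, and we do not prove that SGD
succeeds from a random start. The degree of the polynomial grows quickly with $\kappa$ and
$B$. Finally, condition (i) needs skip connections and at most $d$ neurons, so it excludes
plain multilayer perceptrons.

\subsection{Related Work}
Networks with one hidden layer and nondegenerate weights can be learned in polynomial time
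\cite{JSA,Zhong,GLM,ATV}. Zhong et al.\ \cite{Zhong} combine a tensor initialization with
local strong convexity, and our two theorems are a counterpart of theirs for arbitrary
depth. Li and Yuan \cite{LY} prove one point convexity for one hidden layer near the
identity. Already at this depth the loss can have spurious minima \cite{SS}; see
\cite{HLS,ZBGL} for recent work on these landscapes. For very wide deep networks, related
local properties of the training loss hold in the kernel regime \cite{ALS,Liu}. Those
results do not recover a target network.

For deeper networks, the algorithm of Chen, Klivans and Meka \cite{CKM} needs no
nondegeneracy, but is exponential in the size and in $1/\epsilon$. Daniely, Srebro and
Vardi \cite{DSVa} learn random networks of constant depth in time
$\mathrm{size}^{\mathrm{poly}(1/\epsilon)}$. Allen-Zhu and Li \cite{AL} show that SGD learns
certain DenseNets with quadratic activations and slowly growing depth. Goel and Panigrahy
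\cite{GP} recover the lowest layer of a network with high thresholds. Methods that follow
the bent surfaces need chosen queries \cite{RK,CJM,DG}. Some restriction is necessary:
under cryptographic assumptions, depth three is hard for Gaussian inputs \cite{DV,CGKM},
even if each weight matrix is separately nondegenerate \cite{DSVb}.

The proof borrows four techniques. Turning a pairwise interaction into a mixture of product
measures is the Hubbard--Stratonovich transform, in the form used by Bauerschmidt and
Bodineau \cite{BB}. Lemma \ref{lem:product}(b) is a weak form of reverse hypercontractivity
\cite{Borell}. Bounding Hermite tails by surface integrals follows Klivans, O'Donnell and
Servedio \cite{KOS}. Rounding a tensor by a random contraction that succeeds with inverse
polynomial probability comes from Ma, Shi and Steurer \cite{MSS}.

\section{Motivating Example}
Consider two neurons in series:
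\[
z_1=x_1,\qquad z_2=x_2+(z_1)_+,\qquad f=(z_1)_++(z_2)_+ .
\]
The curve $\{z_2=0\}$ bends at the origin. For the patterns $00$, $01$, $10$ and $11$, the
gradient of $f$ is $(0,0)$, $(0,1)$, $(1,0)$ and $(2,1)$. A centered Gaussian sees all four
values, so the covariance matrix of $\nabla f$ has full rank.

Now move the center far in the direction $(1,-1)$. The first neuron is almost always on,
while the second still switches. Only the gradients $(1,0)$ and $(2,1)$ remain, and the
covariance nearly vanishes along $(1,-1)$. This direction is the ray $R_{1,1}$, and it
encodes the weight that joins the two neurons. The other rays $(-1,0)$, $(0,1)$ and
$(0,-1)$ behave in the same way.

The shift does not have to be accurate. Any shift that freezes the first neuron and leaves
the second free gives almost the same bottom eigenvector. A rough guess of a ray therefore
produces a much better one, without any knowledge of the other rays. This is why errors
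will not accumulate from layer to layer.

\section{Main Theorem}
Write $\theta=(W,A,b,a,w_0,b_0)$, with the Euclidean norm on all entries. For a single
matrix, $\|\cdot\|$ is the operator norm.

\begin{definition}[Equivalence]
Two networks are equivalent if they compute the same function and, after renumbering,
their preactivations satisfy $z'_j=\gamma_jz_j$ for nonzero constants $\gamma_j$.
\end{definition}

\begin{mainthm}[Main Theorem]
For every $\kappa$ there are a constant $C$ and an algorithm with the following property.
Let $f$ satisfy Assumption \ref{as:main}, with $d\ge B^C$ and $\|w_0\|,|b_0|\le d$. The
algorithm receives $B$, $\epsilon\in(0,1)$ and independent examples $(x,f(x))$. With
probability at least $0.99$ it returns a network $\hat\theta$ such that
\[
\|f_{\hat\theta}-f\|_{L^2}\le\epsilon\qquad\text{and}\qquad\|\hat\theta-\theta'\|\le\epsilon,
\]
where $\theta'$ is equivalent to the true network with $1/\kappa\le|\gamma_j|\le\kappa$.
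The number of examples and of arithmetic operations is at most
\[
d^{\mathcal E}\epsilon^{-C},\qquad \mathcal E=\min\{2^{B^C},\ B^C\log d\}.
\]
\end{mainthm}
Section \ref{sec:proof} contains the proof.

\medskip\noindent\textbf{Remark.}
The first exponent gives polynomial time for constant $B$. The second gives
quasi-polynomial time for polylogarithmic $B$. Labels enter only through averages
(Lemma \ref{lem:est}), so independent label noise with mean zero and variance at most $d$
is allowed.

\medskip
Next we turn to SGD. Let $\theta^*$ be the true parameters and
$L(\theta)=\frac12\E(f_\theta-f_{\theta^*})^2$. Rescaling neurons by positive factors does
not change the function. Let $\mathcal M$ be the set of these rescalings of $\theta^*$.
The student trains $W,b,a,w_0,b_0$ and any set of off-diagonal entries of $A$ that contains
the support of $A^*$.\footnote{The main case is the full lower triangle. If the set has
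cycles, $z$ is the solution of (\ref{eq:net}), which is unique near $\theta^*$.}

\begin{thm}[One Point Convexity]\label{thm:opc}
For every $\kappa$ there is a constant $C$ such that the following holds under Assumption
\ref{as:main}. If $\|\theta-\theta^*\|\le d^{-C}$ and $\bar\theta$ is a point of
$\mathcal M$ nearest to $\theta$, then
\[
\ip{-\nabla L(\theta)}{\bar\theta-\theta}\ge d^{-C}\|\bar\theta-\theta\|^2 .
\]
Run SGD with one fresh example per step and step size $\eta\le d^{-2C}$, starting with
$\|\theta_0-\theta^*\|\le d^{-4C}$. There is an event $\mathcal G$ of probability at least
$0.99$ such that, for all $t$,
\[
\E\big[\dist(\theta_t,\mathcal M)^2\one_{\mathcal G}\big]
\le(1-\eta d^{-C})^t\|\theta_0-\theta^*\|^2 .
\]
\end{thm}
The proof is in Appendix \ref{app:opc}. The network $\theta'$ of Theorem \ref{thm:main}
satisfies Assumption \ref{as:main} with $\kappa^2$ and $\kappa B$ (see Step 4 below).
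Training all off-diagonal entries from $\hat\theta$ therefore gives the following.

\begin{corollary}[Finishing with SGD]
In the setting of Theorem \ref{thm:main}, run the algorithm to accuracy $d^{-O(1)}$ and
then run $d^{O(1)}\log(2/\epsilon)$ steps of SGD. With probability at least $0.97$, the
result is within $\epsilon$ of a network equivalent to the true one. The implied constants
depend only on $\kappa$.
\end{corollary}

\section{Proof for Theorem \ref{thm:main}}\label{sec:proof}
Positive constants $C,c$ depend only on $\kappa$ and may change from line to line. We write
$\Pr_\mu$ and $\E_\mu$ when $x\sim N(\mu,I)$, and $\lambda_2$ for the second smallest
eigenvalue (infinite in dimension one). Besides Gaussian concentration, we use three tools.
First, Cauchy--Schwarz gives, for every $\Psi\ge0$ and every event $\mathcal A$,
\begin{equation}\label{eq:shift}
\E_{\mu'}\Psi\le e^{\|\mu-\mu'\|^2/2}(\E_\mu\Psi^2)^{1/2},\qquad
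{\Pr}_{\mu}(\mathcal A)\ge e^{-\|\mu-\mu'\|^2}{\Pr}_{\mu'}(\mathcal A)^2 .
\end{equation}

\begin{lemma}\label{lem:eig}
Let $M\succeq0$, $\lambda_2(M)\ge\lambda$, and $r^\top Mr\le\delta$ for a unit vector $r$.
A bottom unit eigenvector of $M$ is within $\sqrt{2\delta/\lambda}$ of $\pm r$. For a
symmetric $\hat M$ with $\|\hat M-M\|\le\delta$, the same holds with
$\sqrt{6\delta/\lambda}$.
\end{lemma}
\begin{proof}
The part of $r$ orthogonal to the eigenvector has squared norm at most $\delta/\lambda$.
For the second claim, apply the first to $\hat M+\delta I\succeq M$.
\end{proof}

\begin{thm}[Matrix concentration \cite{Tropp12,Tropp15}]\label{thm:tropp}
For fixed $d_1\times d_2$ matrices $M_l$ and independent standard Gaussians $g_l$,
\[
\E\Big\|\sum_lg_lM_l\Big\|\le\sqrt{2\log(d_1+d_2)}\,
\max\Big\{\Big\|\sum_lM_lM_l^\top\Big\|,\Big\|\sum_lM_l^\top M_l\Big\|\Big\}^{1/2}.
\]
The average of $k$ i.i.d.\ symmetric $d\times d$ matrices of norm at most $\Lambda$ is
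within $\delta$ of its mean, except with probability $2d\exp(-k\delta^2/(32\Lambda^2))$.
\end{thm}

Until the last paragraph of this section we take $W$ to be square. Inputs then lie in
$\R^n$, and $d\ge n$ is only a parameter. The argument is divided into four steps.

\medskip\noindent\textbf{Step 1.}
We describe the rays, and show that the neurons become independent after conditioning on a
noisy observation.

Since $J_0=W$, condition (i) bounds the norms of $W^{\pm1}$, $A$ and $(I-AD_s)^{-1}$ by
$C$. The same follows for $(I-D_sA)^{-1}=I+D_s(I-AD_s)^{-1}A$. From
$a=(I-A^\top D_s)\beta$ and (ii) we get $\|a\|\le CB\sqrt d$, and hence
$\|\beta\|\le CB\sqrt d$ for every pattern. Put $\pi=D_s\beta$. Then
\begin{equation}\label{eq:back}
\nabla f=w_0+W^\top\pi,\qquad\beta=a+A^\top\pi .
\end{equation}
By triangularity, $\beta_k$ depends only on $s_{>k}$, and row $k$ of $J_s$ only on
$s_{<k}$. Let $r_{j,i}=R_{j,i}/\|R_{j,i}\|$ be the \emph{unit rays}.

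\begin{lemma}\label{lem:rays}
\begin{enumerate}[(a)]
\item The map $x\mapsto z$ is a $\kappa$-Lipschitz bijection with constant Jacobian
determinant. A matrix whose columns are one ray of each neuron has singular values in
$[1/\kappa,\kappa]$.
\item If $s_j(x)=i$ and $t\ge0$, adding $tR_{j,i}$ to $x$ increases $|z_j|$ by $t$. The
pattern and the other $z_k$ do not change.
\item $\ip{\nabla f}{R_{j,i}}=\ell_{j,i}-\beta_j\one(s_j\ne i)$, where
$\ell_{j,i}=\ip{w_0}{R_{j,i}}+ia_j$ is a constant.
\item Let $t\ge C\sqrt{\log B}$. If $\|\mu-tr_{j,i}\|\le t/(2\kappa^2)$, then
$\Pr_\mu(s_j\ne i)\le e^{-ct^2}$. If $\|\mu+tr_{j,i}\|\le t/(2\kappa^2)$, then
$\Pr_\mu(s_j=i)\le e^{-ct^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map is continuous and piecewise affine, with inverse (\ref{eq:rays}). Also
$\det J_s=\det W$, and the columns of $J_s^{-1}$ are $\pm R_{j,s_j}$. This gives (a) and
(b). Part (c) follows by inserting the rays into (\ref{eq:back}).

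For (d), the first $j-1$ coordinates of $WR_{j,i}$ vanish and its $j$th coordinate is
$2i-1$. Hence $z_j(x+tR_{j,i})=z_j(x)+(2i-1)t$ for all $x$ and all real $t$. By (a), the
shift $\mu$ moves $z_j$ by at least $t/(2\kappa)$ in the required direction. Under $\Pr_0$,
the Lipschitz function $z_j$ takes each sign with probability at least $1/B$. So
$|\E z_j|\le\kappa\sqrt{2\log B}$, and Gaussian concentration finishes the proof.
\end{proof}
The bound on $\E z_j$ also gives $\|b\|=\|\E(I-AD_s)z\|\le d^C$.

\begin{lemma}\label{lem:product}
For every $\mu$ there is a random vector $Y$, jointly distributed with $x\sim N(\mu,I)$,
such that:
\begin{enumerate}[(a)]
\item given $Y$, the states $s_1,\dots,s_n$ are independent;
\item if $0<\alpha\le1/2$ and an event $\mathcal A$ of $x$ has probability at least
$\alpha$, then $\Pr_\mu(\mathcal A\mid Y)\ge\alpha^C$ with probability at least $1-\alpha$.
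\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi=(z_+,(-z)_+)\in\R^{2n}$ and write (\ref{eq:rays}) as $x=x_0+R\phi$. Lemma
\ref{lem:rays}(a) gives $\|R\|^2\le2\kappa^2$. Define
\[
Q=(2\kappa^2I-R^\top R)^{1/2},\qquad Y=Q\phi+\xi,
\]
where $\xi$ is an independent standard Gaussian. The Jacobian determinant is constant, so
the joint density of $(z,Y)$ is proportional to
\[
\exp\Big(-\tfrac12\|x_0-\mu+R\phi\|^2-\tfrac12\|Y-Q\phi\|^2\Big).
\]
The terms quadratic in $\phi$ add up to $-\kappa^2\|\phi\|^2=-\kappa^2\sum_jz_j^2$. For
fixed $Y$ the density is therefore a product over $j$. This proves (a).

For (b), let $\mathcal H$ be a set with $\Pr(Y\in\mathcal H)\ge\alpha$. The inputs with
$\Pr(Y\in\mathcal H\mid x)\ge\alpha/2$ have probability at least $\alpha/2$. By Gaussian
concentration, all inputs outside a set of probability $\alpha/2$ are within
$C\sqrt{\log(1/\alpha)}$ of one of them. Since $x\mapsto Q\phi$ is $C$-Lipschitz,
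(\ref{eq:shift}) gives $\Pr(Y\in\mathcal H\mid x)\ge\alpha^C$ for these inputs. Thus
$\Pr(\mathcal A,\ Y\in\mathcal H)\ge\alpha^{C'}$ for a constant $C'$. The set
$\mathcal H=\{\Pr(\mathcal A\mid Y)<\alpha^{C'}\}$ violates this inequality, so its
probability is less than $\alpha$.
\end{proof}

\noindent\textbf{Step 2.}
We show that the gradient fluctuates in every direction unless some neuron is frozen or has
no effect. Let $\Sigma(\mu)$ be the covariance matrix of $\nabla f$ under $\Pr_\mu$. The
next bounds involve neither the dimension nor the depth.

\begin{lemma}\label{lem:lower}
Let $0<\alpha\le1/2$. Suppose that for every $k$, each of the events $\{s_k=0\}$,
$\{s_k=1\}$ and $\{|\beta_k|\ge\alpha\}$ has $\Pr_\mu$-probability at least $\alpha$.
\begin{enumerate}[(a)]
\item $\Sigma(\mu)\succeq\alpha^CI$.
\item Fix $j,i$, and suppose also that $\Pr_\mu(s_j=i,\ |\beta_k|\ge\alpha)\ge\alpha$ for
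all $k$. Then for all $v\in\R^n$ and $\ell\in\R$,
\[
\E_\mu\big[(\partial_vf-\ell)^2\one(s_j=i)\big]\ge\alpha^C\dist(v,\R r_{j,i})^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (b). The proof of (a) is the same with no distinguished neuron $j$.

Condition on $Y$ and on $s_j=i$. The $s_k$ are then independent with some means $p_k$,
where $p_j=i$. Let $P=\diag(p)$ and $h_k=(s_k-p_k)\beta_k$. Since $\beta_k$ depends only on
$s_{>k}$, the $h_k$ are centered and orthogonal. By (\ref{eq:back}),
$(I-PA^\top)\pi=Pa+h$. Hence $\partial_vf$ equals a constant plus $\ip{\zeta}{h}$, where
$\zeta=(I-AP)^{-1}Wv$. For all $v$ and $\ell$ we obtain
\begin{equation}\label{eq:var}
\E_\mu\big[(\partial_vf-\ell)^2\one(s_j=i)\mid Y\big]\ge\sum_{k\ne j}q_k\zeta_k^2,\qquad
q_k=p_k(1-p_k)\,\E_\mu\big[\beta_k^2\one(s_j=i)\mid Y\big].
\end{equation}
We have $J_sv=Wv+AD_sJ_sv$, and $s_k$ is conditionally independent of $(J_sv)_k$. So
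$\zeta$ is the conditional mean of $J_sv$, and $\|\zeta\|\le\kappa\|v\|$.

Apply Lemma \ref{lem:product}(b), with $\alpha'=\alpha/(48\kappa^4)$ in place of $\alpha$,
to the events $\{s_k=0\}$, $\{s_k=1\}$ and $\{s_j=i,|\beta_k|\ge\alpha\}$. It gives
$q_k\ge\alpha^C$ except with probability $3\alpha'$. Call $k\ne j$ good if this inequality
holds, and bad otherwise. We must show that $\zeta$ does not concentrate on bad indices.

By Lemma \ref{lem:rays}(c) we may assume $v\perp r_{j,i}$ and $\|v\|=1$. Now
\[
v=W^{-1}(I-AP)\zeta=\sum_k\zeta_k\big(p_kR_{k,1}-(1-p_k)R_{k,0}\big).
\]
Take the inner product with $v$. The term $k=j$ vanishes, so
$1\le\sum_{k\ne j}\omega_k|\zeta_k|$, where
$\omega_k=|\ip{v}{R_{k,0}}|+|\ip{v}{R_{k,1}}|$. These weights do not depend on $Y$, and
$\sum_k\omega_k^2\le4\kappa^2$. Cauchy--Schwarz gives
\[
1\le8\kappa^2\sum_{k\text{ good}}\zeta_k^2+2\kappa^2\sum_{k\text{ bad}}\omega_k^2 .
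\]
The last term has mean at most $24\kappa^4\alpha'\le1/2$. Therefore
$\E\sum_{k\text{ good}}\zeta_k^2\ge1/(16\kappa^2)$, and (\ref{eq:var}) proves the claim.
\end{proof}

\noindent\textbf{Step 3.}
The examples do not contain gradients. We show that $\Sigma(\mu)$ can nevertheless be
approximated from the convolved function.

Let $f_\tau(y)=\E f(y+\tau\xi)$ for a standard Gaussian $\xi$. Put $F=f_1$ and
$H_\tau=\nabla^2f_\tau$. For an integer $K$, define the matrix $\Gamma(\mu)$ by
\[
v^\top\Gamma(\mu)v=\sum_{m=1}^K\mathsf w_m,\qquad
\mathsf w_m=\frac1{m!}\|\nabla^m\partial_vF(\mu)\|_F^2 .
\]
Here $\mathsf w_m$ is the squared norm of the degree $m$ Hermite component of
$\partial_vf$ under $\Pr_\mu$. In particular, for $y\sim N(\mu,(1-\tau^2)I)$,
\begin{equation}\label{eq:hermite}
v^\top\Sigma(\mu)v=\sum_{m\ge1}\mathsf w_m,\qquad
\E\|H_\tau(y)v\|^2=\sum_{m\ge1}m(1-\tau^2)^{m-1}\mathsf w_m .
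\end{equation}
Call $\mu$ \emph{admissible} if $\|\mu\|\le\sqrt{\log d}$, or if $\|\mu-tr\|\le1$ for a
unit ray $r$ and some $t\ge0$.

\begin{lemma}\label{lem:upper}
Let $\mu$ be admissible, $0<\tau<1$ and $y\sim N(\mu,(1-\tau^2)I)$. Then:
\begin{enumerate}[(a)]
\item $\E_\mu\beta_k^4\le CB^4$ for all $k$;
\item $\Gamma(\mu)\preceq\Sigma(\mu)\preceq CB^2I$ and
$\|\Sigma(\mu)-\Gamma(\mu)\|\le CB^2/\sqrt K$;
\item $\E\|H_\tau(y)\|^4\le CB^4/\tau^4$, and $\|H_\tau(y)\|\le CB/\tau$ with probability
at least $1-d^{-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal B=\{\max_k|\beta_k|>e^mB\}$. By (ii), $\Pr_0(\mathcal B)\le d^{1-m}$. Choose
$t'=C\sqrt{\log d}$ large enough that the bound of Lemma \ref{lem:rays}(d) at $t'$ is at
most $d^{-11}$. By (\ref{eq:shift}), a large constant $m$ gives
$\Pr_\mu(\mathcal B)\le d^{-11}$ whenever $\|\mu\|\le t'+1$. If $\mu=\mu_0+tr_{j,i}$ with
$\|\mu_0\|\le1$ and $t>t'$, then Lemma \ref{lem:rays}(b) gives
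\[
{\Pr}_\mu(\mathcal B)\le{\Pr}_{\mu_0+t'r_{j,i}}(\mathcal B)+{\Pr}_{\mu_0+t'r_{j,i}}(s_j\ne i).
\]
So $\Pr_\mu(\mathcal B)\le d^{-10}$ for all admissible $\mu$. Since
$\|\beta\|^2\le Cd^3$ always holds, (a) follows.

Let $\varphi$ be the continuous density of $z$ when $x\sim N(y,\tau^2I)$, and write
$\E_{y,\tau}$ for the corresponding expectation. For a function $\Psi\ge0$ of the states
other than $s_k$, put $S_k^{y,\tau}[\Psi]=\int_{\{z_k=0\}}\Psi\varphi$. We claim that
\begin{equation}\label{eq:surface}
S_k^{y,\tau}[\Psi]\le\frac\kappa\tau(\E_{y,\tau}\Psi^2)^{1/2},\qquad
S_k^{y,\tau}[\Psi]\le\frac\kappa\tau\,\E_{y,\tau}\Psi\quad
\text{if $\Psi$ depends only on $s_{<k}$}.
\end{equation}
Integrating $-\partial\varphi/\partial z_k$ over $z_k>0$ gives
$S_k^{y,\tau}[\Psi]=\tau^{-2}\E_{y,\tau}[s_k\Psi\ip{R_{k,1}}{x-y}]$, which implies the
first bound. For the second, $z_{<k}$ and $(Wx)_{<k}$ determine each other. Given them,
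$z_k$ is Gaussian with variance at least $\tau^2/\kappa^2$.

The function $\partial_vf$ is piecewise constant, and jumps by $\beta_k(J_sv)_k$ when $s_k$
switches on. Its distributional derivative therefore gives
\[
u^\top H_\tau(y)v=\sum_kS_k^{y,\tau}\big[\beta_k(J_sv)_k(J_su)_k\big].
\]
Let $u,v$ be unit vectors, and set
$\mathcal I_{y,\tau}=\sum_kS_k^{y,\tau}[\beta_k^2(J_sv)_k^2]$. The second bound in
(\ref{eq:surface}) gives $\sum_kS_k^{y,\tau}[(J_su)_k^2]\le\kappa^3/\tau$. We conclude that
\begin{equation}\label{eq:infl}
\|H_\tau(y)v\|^2\le\frac C\tau\,\mathcal I_{y,\tau},\qquad
\mathcal I_{y,\tau}\le\frac C\tau\Big(B^2+d^4\,{\Pr}_{y,\tau}(\mathcal B)^{1/2}\Big).
\end{equation}
The first inequality is Cauchy--Schwarz. For the second, split each term according to
whether $|\beta_k|\le e^mB$, and use one bound of (\ref{eq:surface}) on each part.

Thus $\|H_\tau(y)\|^4\le C\tau^{-4}(B^4+d^8\Pr_{y,\tau}(\mathcal B))$. The mean of
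$\Pr_{y,\tau}(\mathcal B)$ over $y$ is at most $d^{-10}$, which proves (c).

Averaging the densities over $y$ gives $\E\,\mathcal I_{y,\tau}=\mathcal I_{\mu,1}\le CB^2$.
Hence $\E\|H_\tau(y)v\|^2\le CB^2/\tau$. Taking $\tau^2=1/(2M)$ in (\ref{eq:hermite}) yields
$\sum_{M\le m\le2M}\mathsf w_m\le CB^2/\sqrt M$. Summing over dyadic ranges proves (b).
\end{proof}

By Lemma \ref{lem:rays}(c) and Lemma \ref{lem:upper}(a), for admissible $\mu$ and any
$\alpha\ge0$,
\begin{equation}\label{eq:null}
r_{j,i}^\top\Sigma(\mu)r_{j,i}\le\kappa^2\alpha^2
+CB^2\,{\Pr}_\mu(s_j\ne i,\ |\beta_j|\ge\alpha)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:gap}
There is $\lambda=B^{-C}$ such that $\Sigma(0)\succeq2\lambda I$ and the following holds.
If $r$ is a unit ray, $t\ge C\sqrt{\log B}$ and $\|\mu-tr\|\le1$, then
\[
\lambda_2(\Sigma(\mu))\ge2\lambda,\qquad r^\top\Sigma(\mu)r\le\delta_t:=CB^2e^{-ct^2}.
\]
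\end{lemma}
\begin{proof}
By (iii) and (\ref{eq:shift}), all hypotheses of Lemma \ref{lem:lower} hold with
$\alpha=1/(3B^2)$ at every $\mu_0$ of norm at most one. This gives the bound on $\Sigma(0)$.
Let $r=r_{j,i}$ and $\mu=\mu_0+tr$. On the event $s_j=i$, a shift by $tr$ does not change
the gradient. So for every $\ell$,
\[
\E_\mu(\partial_vf-\ell)^2\ge\E_{\mu_0}\big[(\partial_vf-\ell)^2\one(s_j=i)\big]
\ge B^{-C}\dist(v,\R r)^2 .
\]
This bounds $\lambda_2$. The last claim follows from (\ref{eq:null}) and Lemma
\ref{lem:rays}(d).
\end{proof}

\begin{lemma}\label{lem:est}
For $m\le d$, an entry of $\nabla^mF(\mu)$ can be estimated within $\delta$, with failure
probability $p$, from $d^{C(m+1)}e^{C\|\mu\|^2}\delta^{-2}\log(2/p)$ examples.
\end{lemma}
\begin{proof}
Differentiate $F(\mu)=\E[f(x)e^{\ip{\mu}{x}-\|\mu\|^2/2}]$ in $\mu$. By Cauchy's estimate
on a polydisc of radius $m^{-1/2}$, an $m$th derivative of the exponential has $L^4$ norm
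at most $m^{2m}e^{C(1+\|\mu\|^2)}$. Also $\|f\|_{L^4}\le d^C$. This bounds the variance of
one term, and a median of means gives the claim.
\end{proof}
We use fresh examples for each estimate, and choose $p$ so that all estimates are correct
with probability $0.999$.

\medskip\noindent\textbf{Step 4.}
The algorithm lists rough candidates for the rays, discards the false ones, refines the
others, and assembles a network.

Choose the following parameters in order.
\begin{enumerate}
\item $t_*\ge2\kappa^2$, so that Lemmas \ref{lem:rays}(d) and \ref{lem:gap} apply and
$\sqrt{6\delta_t/\lambda}\le1/(t+1)$ for all $t\ge t_*$.
\item $\alpha\le1/4$, so that $\nu'=\kappa^2\alpha^2+CB^2\sqrt\alpha$, with $C$ from
(\ref{eq:null}), satisfies $2\sqrt{8\nu'/\lambda}\le1/t_*$.
\item $\nu\le\frac12\min\{\nu',\lambda\}$, so that $3\nu$ is less than the bound in Lemma
\ref{lem:lower}(a).
\item $t_0\ge t_*$, so that $\delta_{t_0}\le\nu/8$ and the bound in Lemma
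\ref{lem:rays}(d) at $t_0$ is at most $\alpha$.
\item $K\ge2$ and $\delta\le1/t_0$, so that $\|\Sigma-\Gamma\|\le\nu$ and
$\delta^2\|\Sigma\|\le\nu/8$ at all admissible points.
\end{enumerate}
The numbers $t_*,t_0$ are $O(\sqrt{\log B})$, and $K,1/\alpha,1/\nu,1/\delta$ are at most
$B^C$. Since $d\ge B^C$, every point of norm $t_0$ is admissible.

\emph{Listing.} The first stage is the next lemma, whose proof is in Appendix
\ref{app:list}.

\begin{lemma}\label{lem:list}
In time $d^{\mathcal E}$ one can compute a list of unit vectors which, with probability
$0.999$, contains a vector within $\delta$ of each unit ray.
\end{lemma}

\emph{Filtering.} For each $u$ in the list, compute an estimate $\hat\Gamma$ of
$\Gamma=\Gamma(t_0u)$ with error at most $\nu/4$. Keep $u$ if $u^\top\hat\Gamma u\le\nu$
and $\lambda_2(\hat\Gamma)\ge\lambda/2$. If $u$ is within $\delta$ of a unit ray, Lemma
\ref{lem:gap} gives $u^\top\Gamma u\le2\delta_{t_0}+2\delta^2\|\Gamma\|\le\nu/2$ and
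$\lambda_2(\Gamma)\ge\lambda$. So $u$ is kept.

Conversely, we claim that every kept $u$ is within $1/t_*$ of a unit ray. Put $\mu=t_0u$.
Then $\lambda_2(\Gamma)\ge\lambda/4$, $u^\top\Gamma u\le\nu'$ and
$u^\top\Sigma(\mu)u\le3\nu$. So the hypothesis of Lemma \ref{lem:lower}(a) fails for some
neuron $k$. Whichever of the three events is too rare, there is an $i$ with
$\Pr_\mu(s_k\ne i,|\beta_k|\ge\alpha)\le\alpha$. By (\ref{eq:null}),
$r_{k,i}^\top\Gamma r_{k,i}\le\nu'$. Two applications of Lemma \ref{lem:eig} show that $u$
is within $1/t_*$ of $\pm r_{k,i}$.

If the sign is negative, Lemma \ref{lem:rays}(d) gives $\Pr_\mu(s_k=i)\le\alpha$. The same
argument then puts $u$ within $1/t_*$ of $\pm r_{k,1-i}$. A second negative sign would give
$\Pr_\mu(s_k=1-i)\le\alpha$, which is impossible. The claim follows.

\emph{Refining.} Start from a kept vector $u$. For $t=t_*,t_*+1,\dots$, estimate
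$\Gamma(tu)$ within $\delta_t$, and replace $u$ by the bottom eigenvector whose inner
product with $u$ is positive. Suppose that $\|u-r\|\le1/t$ before this update. By Lemmas
\ref{lem:gap} and \ref{lem:eig}, the new error is at most
$\sqrt{6\delta_t/\lambda}\le1/(t+1)$, so the induction continues. Stop at
$T=C\sqrt{\log(d/\epsilon)}$. The error is then at most $(\epsilon/d)^{C'}$, where $C'$ can
be any prescribed constant. Each estimate costs $d^{CK}\epsilon^{-C}$ by Lemma
\ref{lem:est}.

Distinct unit rays are at least $\kappa^{-2}$ apart. For different neurons this follows
from Lemma \ref{lem:rays}(a), and for one neuron from $(WR_{j,i})_j=2i-1$. After removing
near duplicates we hold exactly one estimate of each unit ray. By Lemma \ref{lem:rays}(c)
and (d), the value $\partial_rF(Tr)$ gives the slope $\ell_{j,i}/\|R_{j,i}\|$ of each ray
$r$ up to $d^Ce^{-cT^2}$.

\emph{Assembling.} First we pair the rays. Maintain a set $\mathcal S$ with one ray from
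each pair found so far. Look for two unused rays $r,r'$ such that
$\min_{\|y\|=1}\|[\mathcal S,r,r']y\|\le\kappa^{-2}/2$. By Lemma \ref{lem:rays}(a), rays of
different neurons fail this test. The two rays of the last unpaired neuron $j$ pass it.
Indeed, $W(R_{j,0}+R_{j,1})=-Ae_j$ lies in the span of $e_{j+1},\dots,e_n$, which is
spanned by the images under $W$ of the chosen rays of later neurons. So all pairs are found
correctly.

Next we find $x_0$. By (\ref{eq:rays}), $f$ is affine on cones with apex $x_0$, so
$f(x)=f(x_0)+\ip{\nabla f(x)}{x-x_0}$ almost everywhere. Gaussian integration by parts gives
\[
F(\mu)=f(x_0)+\ip{\nabla F(\mu)}{\mu-x_0}+\tr\nabla^2F(\mu).
\]
Differentiate $m=1,\dots,K$ times at $\mu=0$ and divide by $\sqrt{m!}$. The result is a
linear system for $x_0$ with Gram matrix $\Gamma(0)\succeq\lambda I$. Its solution, and the
identity at $\mu=0$, also give $f(x_0)$.

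In each pair call one unit ray $R'_{j,0}$, and put $W'=-[R'_{1,0},\dots,R'_{n,0}]^{-1}$.
Scale its partner $R'_{j,1}$ so that $(W'R'_{j,1})_j=1$. Then $R'_{j,0},R'_{j,1}$ are the
two true rays, possibly swapped, divided by a common number
$|\gamma_j|\in[1/\kappa,\kappa]$. Let $\ell'_{j,i}$ be their slopes. Define $\theta'$ by
\begin{gather*}
A'=I-W'[R'_{1,1},\dots,R'_{n,1}],\qquad b'=-W'x_0,\\
\ip{w_0'}{R'_{j,i}}+ia'_j=\ell'_{j,i},\qquad b_0'=f(x_0)-\ip{w_0'}{x_0}.
\end{gather*}
In the true numbering, the matrices $W[R'_{j,1}]_j$ and $-W[R'_{j,0}]_j$ are lower
triangular with the same diagonal, which we denote by $(1/\gamma_j)_j$. Hence $A'$ is
strictly lower triangular. By (\ref{eq:rays}), $z'_j=\gamma_jz_j$. The two networks have the
same slopes and the same value at $x_0$, so they are equivalent. Lemma \ref{lem:rays}(c)
gives $\beta'_j=\beta_j/|\gamma_j|$. Thus $\theta'$ satisfies Assumption \ref{as:main} with
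$\kappa^2$ and $\kappa B$.

These operations multiply errors by at most $d^CT$. Set to zero each estimated entry of
$A'$ whose size is at most its error bound. The remaining entries lie in the support of
$A'$, so the output $\hat\theta$ is an acyclic network. Near $\theta'$ the matrices
$(I-AD_s)^{-1}$ stay bounded, by a Neumann series. Hence $f_\theta(x)$ is
$d^C(1+\|x\|)$-Lipschitz in $\theta$, and both error bounds of the theorem follow.

\emph{Rectangular $W$.} Suppose $n<d$. By (\ref{eq:back}) and Lemma \ref{lem:gap}, the
matrix $\Gamma(0)$ vanishes on $\ker W$ and is at least $\lambda$ on the row space of $W$.
This determines $n$, and an orthonormal basis of the row space to any accuracy
$d^{-C\mathcal E}\epsilon^C$. The algorithm above uses only derivatives of $F$, and
derivatives of order $1\le m\le d$ are bounded everywhere by $d^{Cm}$. So we can run it on
the row space using the estimated basis. Along $\ker W$ the function is linear, with slope
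given by $\nabla F(0)$. After enlarging the constant in $\mathcal E$, the total cost is at
most $d^{\mathcal E}\epsilon^{-C}$. This proves Theorem \ref{thm:main}.\qed

\section{Networks that Satisfy the Assumption}
We give three families. In the first two, $W$ is any matrix with singular values in
$[1/2,2]$, and the biases are any numbers for which each neuron is on with probability
between $1/4$ and $3/4$.

\subsection{Arbitrary depth and arbitrary signs}
Let $a\in\{\pm1\}^n$ and $\|A\|\le1/2$, and let each column of $A$ have $\ell_1$ norm at
most $1/4$. By (\ref{eq:back}), $\|\beta-a\|_\infty\le\|\beta\|_\infty/4$. So
$2/3\le|\beta_k|\le4/3$ for every pattern. Assumption \ref{as:main} holds with
$\kappa=B=4$, on any acyclic graph.

\subsection{Strong connections}
The connections need not be small. Take $q$ layers, $A\ge0$ with row and column sums at most
$M$, and $1\le a_k\le M$. These are input convex networks \cite{AXK}. Here $(AD_s)^q=0$ and
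$\|A\|\le M$, and $1\le\beta_k\le qM^q$. So $\kappa$ and $B$ depend only on $q$ and $M$.

\subsection{Random dense networks}
The last family uses the usual scale of random initialization. Every neuron reads all
earlier ones, so the depth is $n$.

\begin{thm}\label{thm:random}
Fix $\gamma>0$ and let $n=\lfloor d/2\rfloor$. Draw independently $W_{jk}\sim N(0,1/d)$,
$A_{jk}\sim N(0,\gamma^2/n)$ for $k<j$, and uniform signs $a_j$. Choose the biases so that
each neuron is on with probability $1/2$. With probability $1-o(1)$, Assumption
\ref{as:main} holds with $\kappa=O_\gamma(1)$ and $B=(\log d)^{O_\gamma(1)}$.
\end{thm}
The proof is in Appendix \ref{app:random}. These networks are therefore locally one point
convex with polynomial constants. They can be recovered in time
$\exp(\mathrm{polylog}\,d)\cdot\mathrm{poly}(1/\epsilon)$.

\section{Conclusion}
A well conditioned ReLU network with skip connections is described by two rays per neuron,
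however deep it is. Its Gaussian convolution reveals these rays in polynomial time. The same
variance bound makes the square loss locally one point convex, so SGD completes the
recovery at a linear rate.

Three questions remain open: networks with more neurons than input coordinates, fully
polynomial time for the random networks of Theorem \ref{thm:random}, and whether SGD from a
random start can replace the spectral phase.

\appendix
\section{Proof for Theorem \ref{thm:opc}}\label{app:opc}
\textbf{The linearized network.}
For a perturbation $\Delta=(\Delta W,\Delta A,\Delta b,\Delta a,\Delta w_0,\Delta b_0)$, let
\[
\psi(x)=\ip{\nabla_\theta f_{\theta^*}(x)}{\Delta}
=\ip{\pi}{\Delta Wx+\Delta b+\Delta Az_+}+\ip{\Delta a}{z_+}+\ip{\Delta w_0}{x}+\Delta b_0 .
\]
The tangent space $\mathcal T$ of $\mathcal M$ at $\theta^*$ consists of the vectors
$(\Lambda W,\Lambda A-A\Lambda,\Lambda b,-\Lambda a,0,0)$ with $\Lambda$ diagonal. They give
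$\psi=0$. We claim that
\begin{equation}\label{eq:fisher}
\|\psi\|_{L^2}\ge d^{-C}\dist(\Delta,\mathcal T).
\end{equation}

First let $W$ be square. By adding a tangent vector, make the diagonal of $\Delta WW^{-1}$
zero. Then scale so that $\|\Delta\|=1$, and put $\varepsilon=\|\psi\|_{L^2}$. It suffices
to show $\varepsilon\ge d^{-C}$, so assume $\varepsilon\le1$. Call a quantity \emph{small}
if its norm is at most $d^C\varepsilon^{1/4}$.

We have $\E\psi^4\le\|\psi\|_{L^2}\|\psi\|_{L^6}^3\le d^C\varepsilon$. By (\ref{eq:shift}),
each translate $\psi(\cdot+R_{j,i})$ is small in $L^2$. On the event $s_j=i$, Lemma
\ref{lem:rays}(b) gives
\begin{equation}\label{eq:diff}
\psi(x+R_{j,i})-\psi(x)=\ip{\pi}{y_{j,i}}+i\Delta a_j+\ip{\Delta w_0}{R_{j,i}},\qquad
y_{j,i}=\Delta WR_{j,i}+i\Delta Ae_j .
\end{equation}
The right side is $\partial_vf$ plus a constant, for $v=W^{-1}y_{j,i}$. Apply Lemma
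\ref{lem:lower}(b) with $\mu=0$ and $\alpha=1/B$. It shows that $y_{j,i}$ differs from a
multiple of $WR_{j,i}$ by a small vector. We now read off the blocks of $\Delta$ in turn.
\begin{itemize}
\item For $i=0$, we have $WR_{j,0}=-e_j$, and the $j$th coordinate of $y_{j,0}$ is zero. So
every $y_{j,0}$ is small, and hence $\Delta W$ is small.
\item For $i=1$, it follows that $\Delta Ae_j$ differs from a multiple of $(I-A)e_j$ by a
small vector. Their $j$th coordinates are $0$ and $1$. So the multiple is small, and
$\Delta A$ is small.
\item Since $\Pr(s_j=i)\ge1/B$, the constants in (\ref{eq:diff}) are now small. Hence
$\Delta w_0$ and $\Delta a$ are small.
\item What remains of $\psi$ is $\ip{\pi}{\Delta b}+\Delta b_0$, which must be small in
$L^2$. By Lemma \ref{lem:lower}(a), $\Delta b$ is small, and then so is $\Delta b_0$.
\end{itemize}
Thus $1=\|\Delta\|\le d^C\varepsilon^{1/4}$, which proves (\ref{eq:fisher}).

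If $n<d$, let $\Pi$ project onto $\ker W$. The vector $\Pi x$ is independent of $z$. It adds
to $\psi$ an orthogonal term of squared norm $\E\|\Pi(\Delta w_0+\Delta W^\top\pi)\|^2$. By
Lemma \ref{lem:lower}(a) and $\|\E\pi\|\le d^C$, this is at least
$d^{-C}(\|\Delta W\Pi\|_F^2+\|\Pi\Delta w_0\|^2)$. So (\ref{eq:fisher}) holds in general.

\medskip\noindent\textbf{The remainder.}
Let $\|\theta-\theta^*\|\le\varrho\le c$. The map $g\mapsto z$ defined by $z=g+A^*z_+$ is
$C$-Lipschitz. So the student's equation has a unique solution, by contraction, and its
matrices $(I-AD_s)^{-1}$ are bounded. Consequently $z$ and $f_\theta(x)$ are
$d^C(1+\|x\|)$-Lipschitz in $\theta$. For each fixed pattern, so is the formula for
$\nabla_\theta f_\theta(x)$.

The patterns of $\theta$ and $\theta^*$ can differ only if $|z^*_k|\le d^C\varrho(1+\|x\|)$
for some $k$. Each $z_k^*$ has density at most $\kappa$. Splitting on
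$\|x\|\le\varrho^{-1/2}$ bounds the probability of this event by $d^C\sqrt\varrho$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:rem}
\|\nabla_\theta f_\theta-\nabla_\theta f_{\theta^*}\|_{L^2}\le d^C\varrho^{1/8}.
\end{equation}

The nearest point $\bar\theta$ is within $2\varrho$ of $\theta^*$, so its scale factors lie
in $[1/2,2]$. Therefore (\ref{eq:fisher}) also holds at $\bar\theta$. The vector
$\Delta=\theta-\bar\theta$ is normal to $\mathcal M$ there, so
$\psi=\ip{\nabla_\theta f_{\bar\theta}}{\Delta}$ has $\|\psi\|_{L^2}\ge d^{-C}\|\Delta\|$.
Now
\[
\ip{\nabla L(\theta)}{\Delta}
=\E\big[(f_\theta-f_{\bar\theta})\,\ip{\nabla_\theta f_\theta}{\Delta}\big].
\]
Apply (\ref{eq:rem}) along the segment from $\bar\theta$ to $\theta$. Both factors are
within $d^C\varrho^{1/8}\|\Delta\|$ of $\psi$ in $L^2$. If $\varrho$ is a small enough
inverse polynomial, the expectation is at least $\|\psi\|_{L^2}^2/2$. This proves one point
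convexity.

\medskip\noindent\textbf{SGD.}
The Lipschitz bound shows that the stochastic gradient has second moment at most
$d^C\|\Delta\|^2$. Fix one $C\ge3$ that works for this bound and for one point convexity.
As long as $\|\theta_t-\theta^*\|\le d^{-C}$,
\[
\E[\dist(\theta_{t+1},\mathcal M)^2\mid\theta_t]
\le(1-2\eta d^{-C}+\eta^2d^C)\dist(\theta_t,\mathcal M)^2
\le(1-\eta d^{-C})\dist(\theta_t,\mathcal M)^2 .
\]
The expected length of the path, up to and including the step that leaves this ball, is
therefore at most
\[
\eta d^{C/2}\sum_{t\ge0}(1-\eta d^{-C})^{t/2}\,d^{-4C}\le2d^{-5C/2}.
\]
Leaving requires length at least $d^{-C}/2$, so it has probability at most $0.01$. Take
$\mathcal G$ to be the event that SGD never leaves.\qed

\section{Proof for Lemma \ref{lem:list}}\label{app:list}
Put $\delta'=\lambda\delta^2/20$, and choose $t=C\sqrt{\log B}$ with $K\delta_t\le\delta'$.
Fix a unit ray $r$ and let $\mu=tr$. With $\tau^2=1/K$ and $\rho^2=1-\tau^2$, define
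$\tilde\Gamma=\E H_\tau(y)^2$ for $y\sim N(\mu,\rho^2I)$. By (\ref{eq:hermite}),
\[
\Gamma(\mu)/3\preceq\tilde\Gamma\preceq K\Sigma(\mu).
\]
By Lemmas \ref{lem:gap} and \ref{lem:eig}, any symmetric matrix within $\delta'$ of
$\Gamma(\mu)$ or of $\tilde\Gamma$ has a bottom eigenvector within $\delta$ of $\pm r$.

We give two ways to draw such a matrix with probability at least $d^{-\mathcal E}$, one for
each choice of the exponent. Neither uses knowledge of $r$. We repeat the draw
$Cd^{\mathcal E}\log d$ times and list both signs of each bottom eigenvector. A union bound
over the $2n$ rays then proves the lemma. Write $T_m=\nabla^mF(0)$, and let $\mathrm{He}_m$
be the Hermite tensor of order $m$.

\medskip\noindent\textbf{The exponent $2^{B^C}$.}
A \emph{flattening} of a tensor is the matrix obtained by splitting its indices into two
nonempty groups. We first show that
\begin{equation}\label{eq:flat}
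\text{every flattening of $T_m$ has norm at most } CB\,3^{m/2}\sqrt{m!}\,.
\end{equation}
Let $m=p+q+2$, and let $M,M'$ be tensors of orders $p+1$ and $q+1$ with unit Frobenius
norm. For independent standard Gaussians $\xi,\xi'$, define the vectors
$u=M[\mathrm{He}_p(\xi)]$ and $u'=M'[\mathrm{He}_q(\xi')]$. They are independent, with
$\E\|u\|^2\le p!$ and $\E\|u'\|^2\le q!$. Gaussian integration by parts gives
\[
\ip{T_m}{M\otimes M'}=3^{(p+q)/2}\,
\E\Big[u^\top H_{1/\sqrt3}\Big(\frac{\xi+\xi'}{\sqrt3}\Big)u'\Big].
\]
Cauchy--Schwarz and Lemma \ref{lem:upper}(c) prove (\ref{eq:flat}).

We have $\Gamma(\mu)=ZZ^\top$, where $Z$ consists of the $n\times n^m$ blocks
$\nabla^{m+1}F(\mu)/\sqrt{m!}$ for $1\le m\le K$. In particular $\|Z\|\le CB$. For a tuple
$G=(G_0,\dots,G_{K'})$ of tensors of orders $0,\dots,K'$, let $\mathcal L(G)$ be the matrix
with blocks
\[
\sum_{l=0}^{K'}\frac{T_{m+1+l}[G_l]}{l!\sqrt{m!}},\qquad1\le m\le K .
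\]
By (\ref{eq:flat}), all flattenings of the coefficient $T_{m+1+l}/(l!\sqrt{m!})$ have norm
at most $BC^{m+l}/\sqrt{l!}$. Let $G^*=(\mu^{\otimes l})_{l\le K'}$ and
$\delta''=c\delta'/B$. Since $F$ is entire, Taylor's formula gives
\[
\|\mathcal L(G^*)-Z\|\le\sum_{m\le K}\sum_{l>K'}\frac{BC^{m+l}t^l}{\sqrt{l!}}\le\delta''
\]
for a suitable $K'=B^C$. Estimate the tensors in $\mathcal L$ to accuracy $d^{-CK'}$, and
call the resulting linear map $\hat{\mathcal L}$. It satisfies the last two bounds with an
extra factor $2$.

Draw $G$ with independent $N(0,\varsigma^2)$ entries. Apply Theorem \ref{thm:tropp} to each
pair $(m,l)$. Both variance parameters are squared norms of flattenings. Summing gives
$\E\|\hat{\mathcal L}(G)\|\le\varsigma BC^K\sqrt{\log d}$. Choose $\varsigma$ to make this
bound equal to $\delta''/2$. Then $\|\hat{\mathcal L}(G)\|\le\delta''$ with probability at
least $1/2$, and (\ref{eq:shift}) gives
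\[
\Pr\big(\|\hat{\mathcal L}(G)-\hat{\mathcal L}(G^*)\|\le\delta''\big)
\ge\tfrac14\exp(-\|G^*\|^2/\varsigma^2)\ge d^{-2^{B^C}}.
\]
On this event $\|\hat{\mathcal L}(G)-Z\|\le3\delta''$. So
$\hat{\mathcal L}(G)\hat{\mathcal L}(G)^\top$ is within $\delta'$ of $\Gamma(\mu)$.

\medskip\noindent\textbf{The exponent $B^C\log d$.}
For a standard Gaussian $\xi$,
\[
H_\tau(\rho\xi)=\sum_{m\ge0}\frac{\rho^m}{m!}T_{m+2}[\mathrm{He}_m(\xi)] .
\]
The terms are orthogonal, and the $m$th has mean squared Frobenius norm at most
$(m+2)^2\rho^{2m}\|f\|_{L^2}^2$. Truncate at degree $CK\log d$ and estimate the
coefficients. In time $d^{CK\log d}$ this gives a symmetric matrix polynomial $\hat H$ with
$\E\|\hat H(\rho\xi)-H_\tau(\rho\xi)\|^2\le d^{-9}$.

Suppose first that $y_1,\dots,y_k$ are independent draws from $N(\mu,\rho^2I)$, where
$k=B^C\log d$. Recall that $d\ge B^C$, so $t^2\le\log d$. By (\ref{eq:shift}) and Lemma
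\ref{lem:upper}(c), except with probability $2k/d^2$, every point satisfies
\[
\|\hat H(y_l)-H_\tau(y_l)\|\le1/d,\qquad\|H_\tau(y_l)\|\le CB\sqrt K .
\]
Restricting $H_\tau^2$ to the second event changes its mean by at most $CB^2K/d$, again by
Lemma \ref{lem:upper}(c). By Theorem \ref{thm:tropp}, the matrix
$\frac1k\sum_l\hat H(y_l)^2$ is therefore within $\delta'$ of $\tilde\Gamma$ with
probability at least $1/2$.

The algorithm draws the $y_l$ from $N(0,\rho^2I)$ instead. By (\ref{eq:shift}), the same
event has probability at least $\frac14e^{-kt^2/\rho^2}\ge d^{-B^C}$.\qed

\section{Proof for Theorem \ref{thm:random}}\label{app:random}
Constants here depend on $\gamma$. Split the neurons into $m$ consecutive groups of nearly
equal size, and write $A=A_0+A_1$ with $A_0$ block diagonal. For a large constant $m$,
standard Gaussian matrix bounds give the following with probability $1-o(1)$. The singular
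values of $W$ lie in $[1/4,2]$, $\|A\|\le C$, $\|A_0\|\le1/2$, and
\[
|A_{lk}|+|(A^\top A)_{lk}|\le n^{-1/3}\qquad\text{for all }l\ne k .
\]
The matrix $(I-A_0D_s)^{-1}A_1D_s$ has bounded norm and its $m$th power is zero. This bounds
$(I-AD_s)^{-1}$ for all $s$, and proves (i).

Fix such $W,A$ and the biases, and restrict to the row space of $W$. The joint law of $s$
and the vector $Y$ of Lemma \ref{lem:product} does not depend on $a$.

\medskip\noindent\textbf{Condition (ii).}
Put $\varpi_k=\|Ae_k\|$. For each pattern, $\beta_k-a_k$ is the inner product of $a$ with a
vector of norm at most $C\varpi_k$. Khintchine's inequality with $p=\log d$ gives
$\E_a\E_x|\beta_k-a_k|^p\le(C\varpi_k\sqrt p)^p$. By Markov's inequality, with probability
at least $1-1/d$,
\begin{equation}\label{eq:khin}
\|\beta_k-a_k\|_{L^{\log d}}\le C\varpi_k\sqrt{\log d}\qquad\text{for all }k .
\end{equation}
This proves (ii).

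\medskip\noindent\textbf{Condition (iii).}
Fix $j,k,i$. If $\varpi_k\le c/\sqrt{\log d}$, then (\ref{eq:khin}) gives
$\Pr(|\beta_k|<1/2)\le1/4$, which suffices. So let $\varpi=\varpi_k>c/\sqrt{\log d}$.

By (\ref{eq:back}), $\beta_k$ is a constant plus $\partial_vf$ for $v=W^{-1}Ae_k$. Use
(\ref{eq:var}) and Jensen's inequality:
\begin{equation}\label{eq:rand}
\E[\beta_k^2\one(s_j=i)\mid Y]\ge\Pr(s_j=i\mid Y)\sum_{l\ne j}p_l(1-p_l)\bar\beta_l^2\zeta_l^2 .
\end{equation}
Here $\zeta=(I-AP)^{-1}Ae_k$, and $\bar\beta=(I-A^\top P)^{-1}a$ is the mean of $\beta$
given $Y$ and $s_j=i$. The vector $\zeta$ is supported on $l>k$ and has norm at most $C$.
For $l>k$ put $\omega_l=|A_{lk}|+|(A^\top A)_{lk}|$. Then
\[
\varpi^2=\ip{Ae_k}{(I-AP)\zeta}\le\sum_{l>k}\omega_l|\zeta_l|,\qquad
\sum_{l>k}\omega_l^2\le C,\qquad\omega_l\le n^{-1/3}.
\]

Let $\alpha=c\varpi^4$, and call $l>k$ good if $l\ne j$ and $p_l(1-p_l)\ge\alpha^C$. By
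Lemma \ref{lem:product}(b), each $l\ne j$ fails the inequality with probability at most
$2\alpha$. The index $j$ contributes at most $Cn^{-1/3}$ to $\sum\omega_l|\zeta_l|$. By
Markov's inequality, Cauchy--Schwarz and one more use of that lemma, with probability at
least $0.8$ over $Y$,
\[
\sum_{l\text{ good}}\omega_l|\zeta_l|\ge\varpi^2/2\qquad\text{and}\qquad
\Pr(s_j=i\mid Y)\ge c .
\]

Fix such a $Y$. Let $\chi_l$ indicate that $a_l$ equals the sign of $\bar\beta_l-a_l$, where
zero counts as positive. Since $\bar\beta_l-a_l$ depends only on $a_{>l}$, the $\chi_l$ are
independent fair coins. If $\chi_l=1$, then $|\bar\beta_l|\ge1$. We have
$\sum_l\omega_l^2\zeta_l^2\le Cn^{-2/3}$. So Hoeffding's inequality gives
$\sum_{l\text{ good}}\chi_l\omega_l|\zeta_l|\ge\varpi^2/8$, except with probability
$e^{-\sqrt n}$ over $a$. Then $\sum_{l\text{ good}}\chi_l\zeta_l^2\ge c\varpi^4$, and the
right side of (\ref{eq:rand}) is at least $(\log d)^{-C}$.

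By Fubini's theorem and Markov's inequality, for all but a fraction $Ce^{-\sqrt n}$ of the
vectors $a$, this bound holds with probability at least $1/2$ over $Y$. Hence
$\E[\beta_k^2\one(s_j=i)]\ge(\log d)^{-C}$. The Paley--Zygmund inequality and
(\ref{eq:khin}) now give (iii) with $B=(\log d)^C$. A union bound over $j,k,i$ completes
the proof.\qed

\end{document}
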